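# Must a selection model be specified? Identification of treatment effects from distinct parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the choice of treatment depends on the response, treatment effects are usually recovered from a named instrument, or from named parametric models for the population and the assignment probabilities. We show that neither has to be named. Suppose that the treatment acts through an unknown increasing transformation of the response, common to the covariate values considered. Suppose also that the population distribution and the assignment rule depend on the covariates through distinct parameters. The two families, their dimensions and the dependence of their parameters on the covariates are all unknown, and every covariate may affect both. We prove that the transformation, and with it the average treatment effect, is identified from any open set of covariate values. Apart from regularity, we require only that the assignment rule reacts to the covariates, and that each reaction changes sign finitely often. No completeness, large support or genericity condition is used. A companion result covers discrete covariates. Within this class the data therefore determine whether the assignment is ignorable and which covariates are valid instruments. The normal/logistic model of Pfeffermann and Landsman is a special case. For affine transformations we construct an estimator that uses neither family and is $\sqrt n$-consistent and asymptotically normal under an explicit nondegeneracy condition.

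## 1. Introduction

A comparison of two treatment groups in an observational study mixes the effect of the treatment with the effect of selection. If able pupils prefer private schools, these schools will have the higher scores even if they teach no better. Pfeffermann and Landsman (2011), hereafter PL, separate the two effects by writing the distribution observed in each group as the product of a population density and an assignment probability that may depend on the response. They take the first factor to be normal and the second to be logistic, and they test the fit of the product. They then use the fitted model to estimate the average treatment effect (ATE) and to judge whether school location is a valid instrument.

The difficulty is that many pairs of factors have the same product, so a good fit does not single out an effect. PL respond that the competing factors will generally fall outside the conventional parametric families, and they close by asking for semiparametric or nonparametric versions of their approach. This leaves a basic question. Could a second analyst, using entirely different families, fit the same data perfectly and find a different effect?

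In this article we show that the answer is no, provided that both analysts keep two features of the PL model:

- The population and the assignment rule have *distinct parameters*: the covariates can move either one while leaving the other unchanged.
- The two potential responses are linked in distribution by an increasing transformation. PL do not assume this, but we show that their model implies it.

Everything else can be left unknown. Every wrong value of the effect forces the population and the assignment rule to share a parameter. The proof uses the two treatment groups together, and so has no counterpart in the closely related problem of nonresponse.

Section 2 formulates the problem and relates it to the PL model. Section 3 reviews existing methods. Section 4 contains the main theorem (Result 2), its counterpart for discrete covariates and their consequences. Section 5 considers estimation, and Section 6 gives a brief summary. The proofs are in Appendices A–D.

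## 2. Formulation of the problem

### 2.1. The two sample distributions

Let $T\in\{0,1\}$ be the treatment, and let $Y_0,Y_1$ be the potential responses, with values in an open interval $\mathcal Y$. We observe $T$, $Y=Y_T$ and covariates $z$ with values in a set $D$. Denote by $g_t(y|z)$ the joint density of $T=t$ and $Y=y$ given $z$. This is the sample pdf of group $t$ multiplied by its propensity score. We assume that $g_t$ is positive and continuous in $y$. Until Section 5 it is treated as known.

Call a continuously differentiable bijection of $\mathcal Y$ with positive derivative an *effect map*. We assume the following.

- **RS.** There is an effect map $\varphi$, not depending on $z$, such that $Y_1$ and $\varphi(Y_0)$ have the same distribution given $(T,z)$.

This is rank similarity [Chernozhukov and Hansen (2005)] with a common quantile map. It allows the effect to vary arbitrarily with the level of the response. Covariates that may modify $\varphi$ are held fixed and omitted from the notation, and the results apply at each of their values.

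Let $f(y|z)$ be the population pdf of $Y_0$, and let $p(y,z)=\Pr(T=1|Y_0=y,z)$ be the assignment rule. Under RS,
$$
g_0(y|z)=\{1-p(y,z)\}f(y|z),\qquad g_1(\varphi(y)|z)\,\varphi'(y)=p(y,z)f(y|z). \tag{2.1}
$$
When the expectations exist, the ATE is
$$
\tau=E\big[(1-T)\{\varphi(Y)-Y\}+T\{Y-\varphi^{-1}(Y)\}\big]. \tag{2.2}
$$

By itself RS says nothing about $\varphi$. For *any* effect map $\chi$, the population and the rule
$$
f_\chi(y|z)=g_0(y|z)+g_1(\chi(y)|z)\chi'(y),\qquad p_\chi(y,z)=\frac{g_1(\chi(y)|z)\chi'(y)}{f_\chi(y|z)} \tag{2.3}
$$
reproduce the data exactly. The problem is to recognize $\chi=\varphi$ among these candidates.

### 2.2. Distinct parameters

By *continuous covariates* we mean that $D$ is open in $\mathbb R^d$, that $g_t(y|z)$ is continuously differentiable in $z$ for each $y$, and that $\int|\nabla g_t(y|z)|\,dy<\infty$ for each $z$. Here $\nabla$ is the gradient in $z$, and $\partial_\xi$ will denote the derivative in the direction $\xi\in\mathbb R^d$. Define two subspaces of $\mathbb R^d$,
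$$
\mathcal A_z(\chi)=\operatorname{span}\{\nabla f_\chi(y|z):y\in\mathcal Y\},\qquad 
\mathcal B_z(\chi)=\operatorname{span}\{\nabla p_\chi(y,z):y\in\mathcal Y\}.
$$

**Definition 1.** The effect map $\chi$ *separates the parameters at $z$* if $\mathcal A_z(\chi)\cap\mathcal B_z(\chi)=\{0\}$.

To see what this means, suppose that
$$
f(y|z)=F(y;\theta(z)),\qquad p(y,z)=P(y;\alpha(z)), \tag{2.4}
$$
for smooth families $F,P$ and smooth vector functions $\theta,\alpha$. Then $\varphi$ separates the parameters wherever the components of $\theta$ and $\alpha$ have linearly independent gradients. For example, $\theta$ may consist of a mean and a variance and $\alpha$ of an intercept. Or $\theta$ and $\alpha$ may be two linear indices with nonproportional coefficients.

No covariate has to be absent from either factor, and the definition does not involve the distribution of the covariates. None of $F,P,\theta,\alpha$, or their dimensions, is assumed known.

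For covariates of arbitrary type we use distinctness in the sense of Rubin (1976), which requires the joint parameter space to be a product.

**Definition 2.** The effect map $\chi$ *separates the parameters globally* if, for all $z,z'\in D$, there is $z''\in D$ with $f_\chi(\cdot|z'')=f_\chi(\cdot|z)$ and $p_\chi(\cdot,z'')=p_\chi(\cdot,z')$.

### 2.3. The normal/logistic model

Let $\Lambda$ be the logistic distribution function. With covariate vectors $\mathrm x$ and $\mathrm v$, the PL model is
$$
Y_t\,|\,\mathrm x,\mathrm v\sim N(\beta_{0t}+\mathrm x^\top\beta_t,\sigma_t^2),\qquad 
\Pr(T=t\,|\,Y_t,\mathrm x,\mathrm v)=\Lambda(\gamma_{0t}+\delta_tY_t+\mathrm v^\top\gamma_t), \tag{2.5}
$$
for $t=0,1$. The two groups appear to be modeled separately. However, their propensity scores must add up to one, and this ties them together.

**Result 1.** *Suppose that (2.5) holds for both groups with $\delta_0\delta_1<0$. Suppose also that the covariates satisfy no affine relation, and that their range contains a segment on which the propensity score is not constant. Then $|\delta_0|\sigma_0=|\delta_1|\sigma_1$. Moreover, RS holds with an affine $\varphi$ once the covariates common to $\mathrm x$ and $\mathrm v$ are held fixed.*

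Each of the remaining covariates moves only $f$ or only $p$, so the parameters are distinct. Our assumptions are thus obtained from the PL model by dropping normality, the logistic link, linearity and the knowledge of which covariate enters where.

**Remark 1.** PL fit the two groups separately. Their estimates have $\hat\delta_0\hat\delta_1<0$, but they give $2.22$ and $0.41$ for the two quantities that Result 1 shows to be equal.

## 3. Existing methods

### 3.1. Methods with a known exclusion restriction

A covariate known to be absent from $f$ is an instrument. Under rank conditions it identifies $\varphi$ [Chernozhukov and Hansen (2005), Vuong and Xu (2017)]. A covariate known to be absent from $p$ is a shadow variable. It identifies the population under a completeness condition [D'Haultfœuille (2010), Miao et al. (2024)], or under conditions on a specified parametric form for one of the factors [Tang, Little and Raghunathan (2003), Wang, Shao and Kim (2014)]. Tests such as that of Kitagawa (2015) can refute an instrument but cannot confirm it.

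### 3.2. Methods with a known functional form

Miao, Ding and Geng (2016) obtain identification without exclusions for normal and normal mixture populations. Liu et al. (2023) combine a constant effect and a specified odds ratio with heteroscedasticity. Escanciano, Jacho-Chávez and Lewbel (2016) and Kim and Lee (2025) contrast a linear outcome index with a nonlinear propensity score. These last papers contain the idea that two different indices can replace an exclusion restriction, but they rely on the known form of one index.

Without some restriction, every nonignorable model has an ignorable counterpart with the same fit [Molenberghs et al. (2008)].

### 3.3. Methods with an unknown source of variation

In linear models, unknown valid instruments can be recovered if they form a majority or a plurality [Kang et al. (2016), Guo et al. (2018)]. Kivva et al. (2025) study a linear model in two environments that differ either in the confounder or in the treatment noise, and they identify the effect up to two candidates. Karlsson and Krijthe (2023) use statistical independence of mechanisms across environments to detect confounding.

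Separate variation is also known to determine a representation in other problems. Examples are the characterization of the Dirichlet distribution by Geiger and Heckerman (1997), nonlinear independent component analysis [Hyvärinen, Sasaki and Turner (2019)] and independence of supports [Wang and Jordan (2021)]. In the terminology of Barndorff-Nielsen (1978), Definition 2 says that the imputed untreated response is a *cut*, and our results say that such a cut is unique. We know of no earlier result that identifies a treatment effect in (2.4) with all its components unknown.

## 4. Identification without a specified model

### 4.1. Continuous covariates

We impose two conditions on the true assignment rule, for every $z\in D$.

- **C(a).** $\nabla p(y,z)\ne0$ for almost every $y$.
- **C(b).** For each $\xi$, the function $y\mapsto\partial_\xi p(y,z)$ changes sign only finitely many times.

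Both conditions hold if $p=P(y;\alpha(z))$ with scalar $\alpha$, $\nabla\alpha\neq0$ and $\partial P/\partial\alpha>0$. The dependence on $y$ is then arbitrary, and the assignment may or may not be ignorable.

**Result 2.** *Let the covariates be continuous. Assume RS, C(a) and C(b), and that $\varphi$ separates the parameters at every $z\in D$. If an effect map $\chi$ separates the parameters at every point of some nonempty open subset of $D$, then $\chi=\varphi$. Consequently $\varphi$, the population distributions of both potential responses, the assignment rule and the ATE are identified.*

The shape of the population is unrestricted, and $D$ may be arbitrarily small. The competing model is not required to satisfy C(a) or C(b), or to have the same number of parameters as the true one.

The idea of the proof is as follows. The true map pairs each control response with a treated response, and a wrong map pairs them differently. Alternating between the two pairings produces an infinite chain. If both pairings separate finitely many parameters, the densities along the chain must form a geometric sequence. This is impossible, because the chain has finite total mass.

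**Remark 2.** The sum $\mathcal A_z(\chi)+\mathcal B_z(\chi)$ is the span of the vectors $\nabla\log g_t(y|z)$, whatever $\chi$ is. Hence $\dim\mathcal A_z(\chi)+\dim\mathcal B_z(\chi)$ is at least the dimension of this span, with equality exactly when $\chi$ separates the parameters. Result 2 therefore says that the true effect is the only one that explains the data with the smallest total number of indices. This gives a precise form to the appeal of PL to conventional families.

**Remark 3.** Condition C(b) cannot be dropped. Let $f_0$ be the standard normal pdf, let $|z|<1/2$, and put
$$
g_0(y|z)=\tfrac12f_0(y)(1+z\sin\pi y),\qquad g_1(y|z)=\tfrac12f_0(y)(1-z\sin\pi y).
$$
For $\chi(y)=y$ the population $f_\chi$ is free of $z$. For $\chi(y)=y+1$ the rule $p_\chi$ is free of $z$. Both maps separate the parameters, and their ATEs are $0$ and $1$. Nor can C(a) simply be dropped, since every map separates the parameters when nothing depends on $z$.

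### 4.2. Discrete and general covariates

In the PL application the covariates that distinguish $\mathrm x$ from $\mathrm v$ are mother's education and school location, and both are binary. We therefore also consider an arbitrary set $D$, under the following conditions.

- **G(a).** $|\operatorname{logit}p(y,z)-\operatorname{logit}p(y,z')|$ is bounded uniformly in $y,z,z'$.
- **G(b).** There are $z,z'$ such that $p(y,z)=p(y,z')$ for at most finitely many $y$.

The bound in G(a) need not be known, and the probabilities may tend to $0$ or $1$ as $y$ varies. A logistic rule with a bounded, nonconstant intercept satisfies both conditions.

**Result 3.** *Assume RS, G(a) and G(b), and that $\varphi$ separates the parameters globally. Then no other effect map does so.*

Here the families of populations and rules may be finite or infinite dimensional. The example in Remark 3 shows that G(b) cannot be dropped. Neither can G(a): if $D$ indexes all possible pairs $(g_0,g_1)$, then every effect map separates the parameters globally.

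### 4.3. Checking the assumptions of other methods

Once $\varphi$ is identified, (2.3) gives $f$ and $p$. The assignment is ignorable for $Y_0$ exactly when $p$ is free of $y$. A covariate leaves the distributions of both potential responses unchanged, as required of an instrument, exactly when $f$ is free of it. Under Result 2 or 3, both properties are determined by the observed distribution.

It follows that the checks proposed by PL do not depend on having guessed the right families. Suppose that one model satisfying our conditions reproduces the observed distribution. Then every other model with RS and distinct parameters that reproduces it has the same ATE, the same valid instruments and the same verdict on ignorability.

## 5. Practical identifiability and estimation

### 5.1. An estimator that uses neither family

Definition 1 has an equivalent form that is suitable for estimation. The map $\chi$ separates the parameters at $z$ if and only if, for every $\xi$, there is $\zeta$ such that
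$$
\partial_\xi\log f_\chi(y|z)=\partial_\zeta\log g_0(y|z)=\partial_\zeta\log g_1(\chi(y)|z)\quad\text{for all }y. \tag{5.1}
$$
Indeed, (5.1) says that $\zeta\in\mathcal B_z(\chi)^\perp$ and $\xi-\zeta\in\mathcal A_z(\chi)^\perp$. These two orthogonal complements span $\mathbb R^d$ exactly when Definition 1 holds. Thus the true effect is the one at which a certain linear regression has no residual.

Let $(T_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent and identically distributed. Write $q_t(y,z)$ for their joint density on $z\in D$. Fix a closed ball $D_1\subset D$ and a smooth weight $\omega$ that is positive in its interior and zero elsewhere. We assume the following.

- **E(a).** $\mathcal Y=\mathbb R$ and $EY^2<\infty$. The densities $q_t$ are positive and infinitely differentiable on $\mathbb R\times D$, and $\sum_t\int\nabla g_t\,dy=0$.
- **E(b).** $\varphi=\varphi_{\kappa^0}$, where $\varphi_\kappa(y)=\kappa_1+\kappa_2y$ and $\kappa^0$ is interior to a known compact set $\mathcal K\subset\mathbb R\times(0,\infty)$.
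- **E(c).** For each $z$, the first $d_0$ components of $\nabla\log g_t(y|z)$ are linearly independent functions of $(t,y)$ and span the remaining components.

Condition E(c) concerns only the observed distribution. Let $\nabla_0$ be the gradient in the first $d_0$ covariates, and define
$$
\ell_\kappa(0,y,z)=\nabla_0\log q_0(y,z),\qquad \ell_\kappa(1,y,z)=\nabla_0\log q_1(\varphi_\kappa(y),z),
$$
$$
u_\kappa(y,z)=\nabla_0\log\{q_0(y,z)+\kappa_2q_1(\varphi_\kappa(y),z)\}.
$$
For each $z$, regress $u_\kappa$ on $(1,\ell_\kappa)$ by least squares over $(t,y)\in\{0,1\}\times[-L,L]$. Denote the residual by $\Psi(\kappa,q)$, and put
$$
Q_L(\kappa,q)=\|\Psi(\kappa,q)\|^2=\sum_t\int\!\!\int_{-L}^L|\Psi(\kappa,q)(t,y,z)|^2\,dy\,\omega(z)\,dz. \tag{5.2}
$$

Let $\hat q$ be a kernel estimator of $q$ with bandwidth $n^{-1/N}$, where $N=10(d+7)$, and with a smooth, symmetric, compactly supported kernel of order $N$. Let $\hat\kappa$ minimize $Q_L(\kappa,\hat q)$ over $\mathcal K$. It may be chosen arbitrarily when the criterion is undefined, an event whose probability tends to zero. Let $\hat\tau$ be the sample version of (2.2) at $\varphi_{\hat\kappa}$.

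### 5.2. Asymptotic properties

Let $\mathcal U_z$ be the space of functions $\partial_\xi\log f(\cdot|z)$, and let $\mathcal R_z$ be the space of functions $\partial_\xi\operatorname{logit}p(\cdot,z)$. Primes denote derivatives in $y$. The last condition ensures identification to first order.

- **E(d).** There is no nonzero affine function $\eta(y)$ such that, for all $z$ in the interior of $D_1$, all $U\in\mathcal U_z$ and all $r\in\mathcal R_z$,
$$
\eta U'\in\mathcal R_z\qquad\text{and}\qquad \{\eta f p(1-p)r\}'/f\in\mathcal U_z+\mathbb R. \tag{5.3}
$$

**Result 4.** *Assume the conditions of Result 2 and E(a)–E(d). For every sufficiently large fixed $L$, both $\sqrt n(\hat\kappa-\kappa^0)$ and $\sqrt n(\hat\tau-\tau)$ converge in distribution to normal laws with mean zero.*

**Remark 4.** Suppose that the true population is $N(\mu(z),\sigma^2)$ and that $p=\Lambda(\delta y+\gamma(z))$, with $\nabla\mu$ and $\nabla\gamma$ linearly independent. Then $\mathcal U_z$ is spanned by $y-\mu$, and $\mathcal R_z$ consists of the constants. The first requirement in (5.3) makes $\eta$ constant. The second then requires
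$$
p(1-p)\{\delta(1-2p)-(y-\mu)/\sigma^2\}
$$
to be affine in $y$. For $\delta\ne0$ this function is not identically zero and vanishes at infinity, so E(d) holds. For $\delta=0$ the effect is still identified, but E(d) fails. This parallels the singularity at ignorability found by Rotnitzky and Robins (1997).

## 6. Summary remarks

In this article we ask what identifies a treatment effect when the sample distribution is modeled as a population density times an assignment probability. With two treatment groups linked by a common effect map, distinctness of the parameters is enough under the mild conditions of Section 4. The functional forms and the exclusion restrictions need not be supplied, since they are recovered together with the effect.

The two structural assumptions remain assumptions. They restrict the observed distribution through (5.1), but the results give no protection against a true model that violates them. The identification results allow an arbitrary effect map, whereas the $\sqrt n$ rate is proved only for affine maps and under E(d). We have not studied efficiency or behavior in finite samples.

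## Appendix A: Proof of Result 1

Put
$$
L_1=\gamma_{01}+\delta_1Y_1+\mathrm v^\top\gamma_1,\qquad L_0=-(\gamma_{00}+\delta_0Y_0+\mathrm v^\top\gamma_0).
$$
Given the covariates, $L_t$ is normal with standard deviation $s_t=|\delta_t|\sigma_t$ and with a mean $\lambda_t$ that is affine in the covariates. Also, $\Pr(T=1|L_t,\mathrm x,\mathrm v)=\Lambda(L_t)$ for both values of $t$.

Let $V$ be standard logistic and $W$ standard normal, independent of each other. Let $H_s$ be the distribution function of $V+sW$. The propensity score equals both $H_{s_1}(\lambda_1)$ and $H_{s_0}(\lambda_0)$. On the given segment it follows that $\lambda_0=c_0+c_1\lambda_1$ with $c_1>0$. Since $H_s$ is real analytic, $H_{s_1}(u)=H_{s_0}(c_0+c_1u)$ for all real $u$. Thus $c_0+c_1(V+s_1W)$ has the law of $V+s_0W$.

The moment generating functions of these two variables are finite exactly on $(-1/c_1,1/c_1)$ and on $(-1,1)$, so $c_1=1$. Comparing means and variances gives $c_0=0$ and $s_0=s_1$. As $H_s$ is strictly increasing, $\lambda_0=\lambda_1$ for all covariate values.

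Hence $(L_0,T)$ and $(L_1,T)$ have the same conditional law. So do $(Y_1,T)$ and $(\varphi(Y_0),T)$, where
$$
\varphi(y)=-\{\gamma_{00}+\gamma_{01}+\mathrm v^\top(\gamma_0+\gamma_1)+\delta_0y\}/\delta_1 .
$$
This map is increasing because $\delta_0\delta_1<0$. Finally, $\lambda_0=\lambda_1$ says that $\mathrm v^\top(\gamma_0+\gamma_1)+\mathrm x^\top(\delta_0\beta_0+\delta_1\beta_1)$ is constant. A covariate that is absent from $\mathrm x$ therefore has coefficient zero in $\gamma_0+\gamma_1$. ∎

## Appendix B: Proof of Result 2

The following notation is also used in Appendix C. Suppose that $\chi\ne\varphi$. Put $\psi=\varphi^{-1}\circ\chi$ and $J=\{y:\psi(y)\neq y\}$. The set $J$ is open, nonempty and invariant under $\psi$ and $\psi^{-1}$. Define $Se=(e\circ\psi)\psi'$, which is an invertible isometry of $L^1(\mathcal Y)$.

Let $a=g_0$ and $b=(g_1\circ\varphi)\varphi'$, and write $\tilde f=f_\chi$ and $\tilde p=p_\chi$. Then
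$$
f=a+b,\quad p=b/f,\qquad \tilde f=a+Sb,\quad \tilde p=Sb/\tilde f. \tag{B.1}
$$

**Lemma 1.** *If $e$ is integrable, then $\sum_{k\in\mathbb Z}|S^ke(y)|<\infty$ for almost every $y\in J$. If in addition $Se=e$ almost everywhere on $J$, then $e=0$ almost everywhere on $J$.*

*Proof.* Every point of $J$ lies in an open interval $I$ that is disjoint from $\psi(I)$. Since $\psi$ is increasing, the intervals $\psi^k(I)$ are pairwise disjoint. Hence $\int_I\sum_k|S^ke|\le\int|e|$. Under the additional hypothesis all terms of the series are equal, so they vanish. ∎

Now suppose that $\chi$ separates the parameters on an open set, which we may take to be $D$.

*Step 0: Choice of a chain.* Let $D_0$ be a countable dense subset of $D$. For $y_0\in J$ and $k\in\mathbb Z$, put
$$
y_k=\psi^k(y_0),\qquad a_k(z)=(S^ka)(y_0|z),\qquad b_k(z)=(S^kb)(y_0|z).
$$
The sequence $(y_k)$ is strictly monotone. By Lemma 1 and C(a), we can fix $y_0$ such that, for every $z\in D_0$,
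$$
\sum_k\big(a_k+b_k+|\nabla a_k|+|\nabla b_k|\big)<\infty,\qquad \nabla p(y_k,z)\neq0\ \text{ for all }k. \tag{B.2}
$$
Up to a positive factor that is free of $z$, the sums $a_k+b_k$ and $a_k+b_{k+1}$ equal $f(y_k|z)$ and $\tilde f(y_k|z)$. Define
$$
\rho_k=\log(b_k/a_k),\qquad \tilde\rho_k=\log(b_{k+1}/a_k),
$$
$$
p_k=\Lambda(\rho_k)=p(y_k,z),\qquad \tilde p_k=\Lambda(\tilde\rho_k)=\tilde p(y_k,z).
$$

Let $R_z$ and $\tilde R_z$ be the spaces of sequences $(\partial_\xi\rho_k)_k$ and $(\partial_\xi\tilde\rho_k)_k$, for $\xi\in\mathbb R^d$. Their dimensions are lower semicontinuous in $z$ and at most $d$. The set on which the sum of the two dimensions is largest is therefore open, and both dimensions are locally constant on it. Fix $z_0\in D_0$ in this set. Write $R=R_{z_0}$, $m=\dim R$ and $\tilde m=\dim\tilde R_{z_0}$.

By (B.2), no coordinate vanishes identically on $R$. By C(b), every element of $R$ has finitely many sign changes.

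*Step 1: Two linear maps.* For sequences $r$ and $s$, define
$$
(M_zr)_k=p_kr_k+(1-p_{k+1})r_{k+1},\qquad (\tilde M_zs)_k=\tilde p_ks_k+(1-\tilde p_{k-1})s_{k-1}.
$$
Since $\mathcal A_z(\varphi)^\perp+\mathcal B_z(\varphi)^\perp=\mathbb R^d$, every $r\in R_z$ equals $\partial_\xi\rho$ for some $\xi$ with $\partial_\xi f=0$. For this $\xi$,
$$
\partial_\xi\log a_k=-p_kr_k,\qquad \partial_\xi\log b_k=(1-p_k)r_k,
$$
so that $\partial_\xi\tilde\rho=M_zr$. In the same way, every $s\in\tilde R_z$ equals $\partial_\zeta\tilde\rho$ for some $\zeta$ with $\partial_\zeta\tilde f=0$, and then $\partial_\zeta\rho=\tilde M_zs$. Hence, for all $z\in D$,
$$
M_zR_z\subset\tilde R_z,\qquad \tilde M_z\tilde R_z\subset R_z. \tag{B.3}
$$

Write $M$ and $\tilde M$ for the maps at $z_0$. We note two consequences.

(i) *$M$ is injective on $R$.* A nonzero solution of $Mr=0$ changes sign at every step, so it is not in $R$.

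(ii) *$R$ has no nonzero element of finite support.* The map $\tilde MM$ sends $R$ into $R$, and it moves the last nonzero entry of such an element one place to the right. Iterating would give infinitely many linearly independent elements of $R$.

*Step 2: The two rules vary separately.* At $z_0$, consider the space $\{(\partial_\xi\rho,\partial_\xi\tilde\rho):\xi\in\mathbb R^d\}$. By Step 1 it contains the subspaces $\{(r,Mr):r\in R\}$ and $\{(\tilde Ms,s):s\in\tilde R_{z_0}\}$. We show that they meet only at zero.

A common element is produced by a direction $\xi$ with $\partial_\xi(a_k+b_k)=0$ for all $k$. It is also produced by a direction $\zeta$ with $\partial_\zeta(a_k+b_{k+1})=0$ for all $k$. All the $\rho_k$ and $\tilde\rho_k$ have derivative zero along $\xi-\zeta$. Hence there is a constant $c$ with
$$
\partial_{\xi-\zeta}a_k=ca_k,\qquad \partial_{\xi-\zeta}b_k=cb_k\qquad\text{for all }k.
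$$
Summing these equations, and regrouping the terms as (B.2) permits, gives $c\sum_k(a_k+b_k)=0$. Thus $c=0$, and
$$
\partial_\xi b_{k+1}=-\partial_\xi a_k=\partial_\xi b_k .
$$
A constant summable sequence is zero, so the common element is zero.

The gradients of all the $\rho_k$ and $\tilde\rho_k$ at $z_0$ therefore span a space of dimension $m+\tilde m$. Choose a vector $u$ of $m$ components of $\rho$, and a vector $v$ of $\tilde m$ components of $\tilde\rho$, whose gradients form a basis of this space. Complete $(u,v)$ to a continuously differentiable coordinate system on a small coordinate cube around $z_0$.

The two dimensions are constant on this cube. Hence each $\nabla\rho_k$ lies in the span of the gradients of $u$, and each $\nabla\tilde\rho_k$ lies in the span of the gradients of $v$. It follows that $\rho$, $R_z$ and $M_z$ depend on $u$ only, while $\tilde\rho$, $\tilde R_z$ and $\tilde M_z$ depend on $v$ only.

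*Step 3: A straight line of rules.* Keep $u$ at its value at $z_0$. Take any nonzero $r\in R$ and put $s=Mr$, which is nonzero by (i).

By (B.3), $s$ lies in the range of $\partial\tilde\rho/\partial v$ at every $v$. Since $v$ is a subvector of $\tilde\rho$, the preimage of $s$ is the corresponding subvector of $s$, and it does not depend on $v$. Moving $v$ in this fixed direction therefore moves $\tilde\rho$ along the line $\tilde\rho(z_0)+xs$, for real $x$ near zero.

From now on $\rho_k$, $\tilde\rho_k$, $p_k$ and $\tilde p_k$ denote values at $z_0$. The second inclusion in (B.3), applied along the line, shows that the sequence with entries
$$
s_k\Lambda(\tilde\rho_k+xs_k)+s_{k-1}\{1-\Lambda(\tilde\rho_{k-1}+xs_{k-1})\}
$$
belongs to $R$. As $R$ is finite dimensional, we may differentiate in $x$. This gives
$$
\big(h_k(x)-h_{k-1}(x)\big)_k\in R,\qquad h_k(x)=s_k^2\,\Lambda'(\tilde\rho_k+xs_k). \tag{B.4}
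$$

*Step 4: All the $h_k$ coincide.* If $s_k\neq0$, then $h_k$ is meromorphic, and its lowest pole in the upper half plane is
$$
-\tilde\rho_k/s_k+\mathrm i\pi/|s_k|.
$$
This pole determines $(\tilde\rho_k,s_k)$ up to a common sign. Since $\Lambda'$ is even, it also determines $h_k$.

Among finitely many distinct nonzero functions $h_k$, one with the largest $|s_k|$ has a pole that none of the others has. The distinct nonzero $h_k$ are therefore linearly independent on any interval. By (B.4) they span a space of dimension at most $m+1$, so there are finitely many of them, say $e_1,\dots,e_l$. Here $l\geq1$, because $s\ne0$.

Let $I^j_k=1$ if $h_k=e_j$, and let $I^j_k=0$ otherwise. By (B.4) and the linear independence of the $e_j$, each sequence $(I^j_k-I^j_{k-1})_k$ belongs to $R$. Its nonzero entries alternate in sign, so there are finitely many of them. By (ii) there are none. Thus all the $h_k$ are equal, and
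$$
(\tilde\rho_k,s_k)=\pm(\tilde\rho_0,s_0)\ \text{ for all }k,\qquad s_0\neq0. \tag{B.5}
$$

*Step 5: The contradiction.* We have shown that $(Mr)_0\ne0$ for every nonzero $r\in R$. Hence $\dim R=1$.

By (B.5), the element $\tilde Ms$ of $R$ has entries $(s_k+s_{k-1})/2$. For large $k$ the sequence $r$ does not change sign, and so neither does $s=Mr$. Hence $\tilde Ms\neq0$, and this element spans $R$.

No coordinate vanishes identically on $R$, so $s_k=s_{k-1}$ for all $k$. The sequences $s$, $\tilde\rho$ and $r$ are therefore constant. Since $s_k=r_0(1+p_k-p_{k+1})$, the bounded sequence $(p_k)$ has constant increments, and so it is constant too. Consequently
$$
a_{k+1}/a_k=\exp(\tilde\rho_k-\rho_{k+1})
$$
does not depend on $k$. A positive geometric sequence indexed by $\mathbb Z$ is not summable, which contradicts (B.2).

Thus $\chi=\varphi$. The remaining assertions follow from RS, (2.2) and (2.3). ∎

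## Appendix C: Proof of Result 3

Suppose that $\chi\ne\varphi$ separates the parameters globally. Let $K$ be the set of pairs $w=(a,b)$ obtained as $z$ ranges over $D$, and let $\mathcal P$ be the set of true rules. By (B.1), each $w$ can be described either by $(f,p)$ or by $(\tilde f,\tilde p)$. In either description, $K$ is closed under combining the population of one member with the rule of another. Superscripts on $w$ carry over to all its components.

Choose $w^0,w^1\in K$ with $f^0=f^1$ and with the two rules of G(b). Let $K_0$ consist of the $w\in K$ for which $\log(a/a^0)$ and $\log(b/b^0)$ are bounded. This is equivalent to boundedness of the logarithms of $f/f^0$, $p/p^0$ and $(1-p)/(1-p^0)$. It is also equivalent to the same property with tildes. So $K_0$ is closed under both kinds of combination. By G(a), all the rules in $\mathcal P$ occur in $K_0$, and $w^1\in K_0$.

*Claim. If $w',w''\in K_0$ and $\tilde f'=\tilde f''$, then $w'=w''$ on $J$.* (Primes on members of $K$ and on their components are labels.)

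Fix $p^*\in\mathcal P$, and let $w^*\in K_0$ have population $f'$ and rule $p^*$. Consider the possibly signed pair $(e_0,e_1)=w''+w^*-w'$. It satisfies
$$
e_0+e_1=f'',\qquad e_0+Se_1=\tilde f^* .
$$
For $w\in K_0$ define
$$
H(w)=\int e_0\log(a/a^0)+\int e_1\log(b/b^0).
$$
In the first description,
$$
H(w)=\int f''\log\frac f{f^0}+\int\Big(e_0\log\frac{1-p}{1-p^0}+e_1\log\frac p{p^0}\Big).
$$
The first term is largest at $f=f''$, and the second is bounded by G(a). So $H$ is bounded above on $K_0$. Replacing $f$ by $f''$ with $p$ fixed raises $H$ by the Kullback–Leibler divergence $\int f''\log(f''/f)$.

A change of variable gives $\int e_1\log(b/b^0)=\int Se_1\log(Sb/Sb^0)$. Hence, in the second description, replacing $\tilde f$ by $\tilde f^*$ with $\tilde p$ fixed raises $H$ by $\int\tilde f^*\log(\tilde f^*/\tilde f)$.

Both replacements stay in $K_0$. Both divergences therefore tend to zero along any sequence $w_j\in K_0$ with $H(w_j)\to\sup H$. By Pinsker's inequality, $f_j\to f''$ and $\tilde f_j\to\tilde f^*$ in $L^1$.

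Pass to a subsequence along which $p_j$ has a weak-star limit $p_\infty$ in $L^\infty$. Then $b_j=p_jf_j$ converges weakly in $L^1$ to $p_\infty f''$. Since $(S-1)b_j=\tilde f_j-f_j$, we obtain
$$
(S-1)(p_\infty f'')=\tilde f^*-f''=(S-1)e_1 .
$$
By Lemma 1, $p_\infty f''=e_1$ almost everywhere on $J$. That is,
$$
p_\infty=p''+\frac{f'}{f''}(p^*-p')\quad\text{almost everywhere on }J. \tag{C.1}
$$

Let $p^+$ and $p^-$ be the pointwise supremum and infimum of $\mathcal P$. Then $p^-\le p_\infty\le p^+$ almost everywhere. Because the rules are continuous, some countable subfamily of $\mathcal P$ has the same supremum and infimum. Letting $p^*$ run through this subfamily in (C.1) gives
$$
\frac{f'}{f''}(p^+-p^-)\le p^+-p^-\quad\text{almost everywhere on }J.
$$
By G(b), $p^+>p^-$ almost everywhere. So $f'\le f''$ on $J$, and by symmetry $f'=f''$ there. Together with $\tilde f'=\tilde f''$, this gives $S(b'-b'')=b'-b''$ on $J$. Lemma 1 and continuity now prove the claim.

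Apply the claim to $w^0$ and to the member of $K_0$ described by $(\tilde f^0,\tilde p^1)$. It gives $\tilde p^1=\tilde p^0$ on $J$. As $f^1=f^0$, this means that
$$
\frac{p^1(\psi(y))}{p^0(\psi(y))}=\frac{1-p^1(y)}{1-p^0(y)},\qquad y\in J.
$$
Thus $p^1-p^0$ either vanishes at both $y$ and $\psi(y)$, or has opposite signs at these points. It therefore has a zero in each closed interval between consecutive points of the strictly monotone sequence $\psi^k(y)$. This gives infinitely many zeros, contrary to G(b). ∎

## Appendix D: Proof of Result 4

*Step 1: The population criterion.* The vectors $\ell_\kappa$ and $u_\kappa$ differ from their versions based on $g$ by the same function of $z$. The scores based on $g$ have conditional mean zero by E(a). So, by E(c), the components of $(1,\ell_\kappa)$ are linearly independent for each $(\kappa,z)$. By compactness, their Gram matrix over $\{0,1\}\times[-L,L]$ is nonsingular throughout $\mathcal K\times D_1$ once $L$ is large.

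The sets $\mathcal Z_L=\{\kappa:Q_L(\kappa,q)=0\}$ are then compact and decrease with $L$. They contain $\kappa^0$ by (5.1). If $\kappa$ lies in all of them, the regression is exact on the whole line for every $z$ in the interior of $D_1$. In the version based on $g$ its intercept is zero, as is seen by taking conditional means. Hence (5.1) holds for $\varphi_\kappa$, and Result 2 gives $\kappa=\kappa^0$.

*Step 2: The derivative in $\kappa$.* Write $u_{\kappa^0}=c+B\ell_{\kappa^0}$, where $c$ and $B$ depend on $z$. Then $\Psi(\kappa,q)$ is also the regression residual of $u_\kappa-c-B\ell_\kappa$, and this function vanishes at $\kappa^0$. The derivative $\Gamma\nu$ of $\Psi$ at $\kappa^0$ in the direction $\nu\in\mathbb R^2$ is therefore the residual of $\dot u-B\dot\ell$. Here the dots denote derivatives in that direction.

With $\eta(y)=(\nu_1+\nu_2y)/\kappa^0_2$, differentiation gives
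$$
\dot u=\nabla_0\{(\eta pf)'/f\},\qquad \dot\ell(t,y,z)=t\,\eta(y)\,\partial_y\ell_{\kappa^0}(1,y,z).
$$
By (5.1) and E(c), each $U\in\mathcal U_z$ arises from some $\xi\in\mathbb R^{d_0}$ with $\partial_\xi p=0$. For this direction $B^\top\xi=\xi$, and
$$
\xi^\top(\dot u-B\dot\ell)=-(t-p)\,\eta U'.
$$
Likewise, each $r\in\mathcal R_z$ arises from some $\xi\in\mathbb R^{d_0}$ with $\partial_\xi f=0$. For this direction $B^\top\xi=0$, and
$$
\xi^\top(\dot u-B\dot\ell)=\{\eta fp(1-p)r\}'/f.
$$

Suppose that $\Gamma\nu=0$ for every $L$. Then both displayed functions are linear combinations of $(1,\ell_{\kappa^0})$. For any such combination, the difference between its values at $t=1$ and $t=0$ lies in $\mathcal R_z$. If that difference is zero, the combination lies in $\mathcal U_z+\mathbb R$. So (5.3) holds, and E(d) gives $\nu=0$.

The kernel of $\Gamma$ decreases with $L$, so $\Gamma$ is injective for all large $L$. Then $\kappa^0$ is isolated in $\mathcal Z_L$. By Step 1 and compactness, $\mathcal Z_L=\{\kappa^0\}$ for all sufficiently large $L$. Fix such an $L$.

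*Step 3: Linearization.* Let $\epsilon_n$ be the largest error of $\hat q$, and of its derivatives up to order three, on a compact set containing all points used by the criterion. With $h=n^{-1/N}$, the standard uniform bound for kernel estimators [Newey (1994), Appendix B] gives
$$
\epsilon_n=O_p\big(h^N+\{\log n/(nh^{d+7})\}^{1/2}\big)=O_p(n^{-2/5}).
$$

The residual $\Psi$ is built from values of $q$ and $\nabla_0q$ by smooth operations, integration over $y$ and inversion of a nonsingular matrix. Hence $\sup_\kappa\|\Psi(\kappa,\hat q)-\Psi(\kappa,q)\|=O_p(\epsilon_n)$. Since $\kappa^0$ is the only zero of the continuous function $Q_L(\cdot,q)$, the estimator $\hat\kappa$ is consistent. Taylor's formula gives
$$
\Psi(\kappa,\hat q)=\Gamma(\kappa-\kappa^0)+\Delta(\hat q-q)+O_p(|\kappa-\kappa^0|^2+\epsilon_n^2), \tag{D.1}
$$
where $\Delta$ is the derivative of $\Psi$ in $q$. Comparing the criterion at $\hat\kappa$ and at $\kappa^0$, and using the injectivity of $\Gamma$, yields $\hat\kappa-\kappa^0=O_p(\epsilon_n)$.

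The norm of the linear part of (D.1) is minimized at
$$
\kappa^*=\kappa^0-(\Gamma^*\Gamma)^{-1}\Gamma^*\Delta(\hat q-q),
$$
where $\Gamma^*$ is the adjoint of $\Gamma$. This point lies in $\mathcal K$ with probability tending to one. At both $\hat\kappa$ and $\kappa^*$, the criterion differs from the squared norm of the linear part by $O_p(\epsilon_n^3)$. By Pythagoras' theorem, $\|\Gamma(\hat\kappa-\kappa^*)\|^2=O_p(\epsilon_n^3)$. Thus $\hat\kappa-\kappa^*=O_p(n^{-3/5})$.

*Step 4: The limit.* The vector $\kappa^*-\kappa^0$ is an integral of $\hat q-q$ and $\nabla_0(\hat q-q)$ over a compact set. The coefficients are bounded, are smooth in $z$ and contain the factor $\omega(z)$. Integration by parts in $z$ therefore gives
$$
\kappa^*-\kappa^0=\sum_t\iint k_t(y,z)\{\hat q_t(y,z)-q_t(y,z)\}\,dy\,dz
$$
for bounded, compactly supported functions $k_t$.

The expectation of the right side is $O(h^N)=O(n^{-1})$. Its centered part is the centered sample mean of the convolution of $k$ with the kernel, and this convolution tends to $k$ in mean square. Hence
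$$
\sqrt n(\hat\kappa-\kappa^0)=n^{-1/2}\sum_{i=1}^n\{k_{T_i}(Y_i,Z_i)-Ek_T(Y,Z)\}+o_p(1).
$$

Finally, $\hat\tau$ is a smooth function of $\hat\kappa$ and of the sample means of $T$, $TY$ and $(1-T)Y$. The central limit theorem and the delta method complete the proof. ∎
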